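# Sharp Uniform Rates for the Kernel Functional Estimator with Generalized Bandwidth – Zeros, Tails and Saturation –

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong consistency theorem of Weißbach (2004) for kernel estimators with generalized bandwidth requires the target function and the density of the smoothing process to be Lipschitz and bounded away from zero on a compact interval. We replace the lower bounds by the condition that the target is at most a constant multiple of that density. For Hölder smoothness $\beta$, dimension $d$ and a kernel of order at least $\gamma=\min(\beta,2)$, we obtain the uniform rate $\sqrt{\log n/(np)}+p^{\gamma/(\gamma+d)}$, simultaneously for all bandwidth parameters $C\log n/n\le p\le 1$. It holds on all of $\mathbb R^d$ for uncensored densities, and away from the end of follow-up for censored densities and hazard rates on the line. For the uncensored nearest neighbor estimator, with a kernel supported in the nearest neighbor ball, the rate is sharp. It also saturates: for every such kernel of order two or more there is an infinitely differentiable density for which the best number of neighbors gives exactly the order $(\log n/n)^{2/(6+d)}$.

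*AMS subject classifications.* 62G07, 62G20, 62N01.
*Keywords.* Density, Hazard rate, Variable kernel estimator, Nearest neighbor bandwidth, Uniform consistency, Saturation, Random censorship.

## 1 Introduction

Kernel estimates of a density or a hazard rate differ mainly in their choice of bandwidth. Rosenblatt (1956) and Parzen (1962) kept it fixed. Loftsgaarden and Quesenberry (1965) used the distance from the point of estimation to its $k$th nearest neighbor. Breiman et al. (1977) attached such a distance to each observation, which preserves the total mass. Weißbach (2004), building on Schäfer (1986), treated the last choice and the fixed one in a single model that also covers censoring; see also Pflüger and Gefeller (2000). His Theorem 3.1 gives the almost sure uniform rate $\sqrt{\log n/(np_n)}+p_n$ on an interval where the functions involved are Lipschitz and strictly positive.

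Positivity excludes zeros and tails, the regions for which the nearest neighbor bandwidth was designed. For bandwidths attached to the observations, we know of no sharp uniform rate that includes them. Devroye and Penrod (1986) proved uniform consistency on the whole space, without a rate. Giné and Sang (2010, 2013) obtained the rate $(\log n/n)^{4/(8+d)}$ for square root law bandwidths, on sets where the density exceeds a fixed level. Terrell and Scott (1992) showed that distant regions of low density can dominate the bias. Wied and Weißbach (2012) survey the consistency proofs.

More is known when the bandwidth is attached to the point of estimation; see Mack (1983), Viallon (2007), Dasgupta and Kpotufe (2014) and Zhao and Lai (2020). For that estimator and smoothness $\gamma\le2$, we recall the exponent $\gamma/(3\gamma+d)$ from the line of work of Chen (1983), and we make no claim to it.

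We prove a finite-sample bound for Weißbach's estimator that needs no positivity. It contains his rate and extends it to every Hölder smoothness and every dimension. For uncensored densities it also admits the Gaussian kernel. Under his support condition on the kernel, we then show that the resulting rate for the nearest neighbor density estimator is sharp, so positivity is more than a technical convenience. On the line, its removal lowers the exponent from $1/3$ to $1/4$ for Lipschitz densities. A single quadratic zero can limit it to $2/7$, however smooth the density and however high the order of the kernel.

## 2 Model and notation

Let $\Psi_n$ and $\tilde\Psi_n$ be locally finite random measures on $\mathbb R^d$. On the line they are the increments of monotone processes, and $\tilde\Psi_n$ is called the smoothing process. Write $B(t,r)$ for the closed ball with center $t$ and radius $r$. For $0<p\le1$ the generalized bandwidth and the estimator are

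$$R_{n,p}(t):=\inf\{r>0:\tilde\Psi_n(B(t,r))\ge p\},$$

$$\psi_{n,p}(x):=\int \frac1{R_{n,p}(t)^d}\,K\Big(\frac{x-t}{R_{n,p}(t)}\Big)\,d\Psi_n(t).\tag{1}$$

The integrand is zero where the bandwidth is $0$ or $\infty$. Weißbach uses diameters instead of radii, so his kernel support $[-1/2,1/2]$ corresponds to our $[-1,1]$.

A *kernel* is a function $K=\int 1_D\,\kappa(dD)$ with $\int K=1$. Here $\kappa$ is a finite signed measure on the open or closed balls $D$, radius zero included, and $\alpha(D):=\max(1,\sup_{u\in D}|u|)$ has finite moments of all orders under $|\kappa|$. We call $K$ *narrow* if all the balls lie in $B(0,1)$.

By the Jordan decomposition, every kernel of bounded variation supported in $[-1,1]$ is narrow. So is every radial kernel on $B(0,1)$ whose profile has bounded variation. The Gaussian density is a kernel that is not narrow. We say that $K$ has *order* $s\in\mathbb N$ if $\int u^jK(u)\,du=0$ for $1\le|j|<s$. Further moments may vanish too.

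We consider two scenarios, each with an open set $U$ on which the processes are required to converge.

- **(I) Uncensored.** The $X_i$ are i.i.d. with density $f$ on $U=\mathbb R^d$. The process $\Psi_n=F_n$ is the empirical measure, and the target is $\psi=f$.
- **(II) Censored.** Here $d=1$. We observe i.i.d. copies of $X=\min(T,V)$ and $1\{T\le V\}$, where $T$ has density $f$ and survival function $S$, and $V$ is independent of $T$ with arbitrary law. We take $U=(\tau_0,\tau_1)$ with $\tau_0\ge-\infty$ and $\Pr(X>\tau_1)>0$. The process $\Psi_n$ is either the Kaplan-Meier measure $F_n$, with $\psi=f$ on $U$, or the Nelson-Aalen measure $H_n$, with $\psi=f/S$ on $U$.

In both scenarios $\tilde\Psi_n=b_1F_n+b_2\,\mathrm{Leb}$ with fixed $b_1,b_2\ge0$, and $\tilde\psi=b_1f+b_2$ on $U$. The choice $(b_1,b_2)=(0,1)$ gives a fixed bandwidth. The choice $(1,0)$ with $p=k/n$ gives the $k$-nearest neighbor bandwidth, and in scenario (I) we then write $f_{n,k}$ for (1).

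## 3 Strong consistency

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ be the class of nonnegative functions on $\mathbb R^d$ whose derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. We assume that, for some $0<\gamma\le\beta$,

$$\psi,\tilde\psi\in\mathcal H(\beta,L),\qquad \max\big(|\partial^j\psi|,|\partial^j\tilde\psi|\big)\le L\,\tilde\psi^{\,1-|j|/\gamma}\quad(0\le|j|<\gamma).\tag{2}$$

For $\gamma=\min(\beta,2)$ the second condition amounts to $\psi\le L\tilde\psi$, after enlarging $L$. Indeed, if $\gamma>1$ and $g\in\mathcal H(\beta,L)$, then $0\le g(x)-r|\nabla g(x)|+Cr^\gamma$ for all $r>0$. This gives the Glaeser-type inequality $|\nabla g|\le Cg^{1-1/\gamma}$. Larger values of $\gamma$ describe flat zeros, as in Ray and Schmidt-Hieber (2017).

In scenario (I), therefore, (2) holds with $\gamma=\min(\beta,2)$ for every $\beta$-Hölder density and every $(b_1,b_2)\ne0$. In scenario (II) it suffices that $f$ is $\beta$-Hölder on a neighborhood of $\bar U$. One then extends $\psi$ and $\tilde\psi$ from $U$ by a common smooth cut-off.

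Let $\Psi,\tilde\Psi$ be the measures with densities $\psi,\tilde\psi$. Let $\mathcal C$ be the class of sets defined by at most $2d+3$ polynomial inequalities, strict or not, of degree at most $2s$. On the line these are unions of a bounded number of intervals. With $C_0=2\cdot4^d$, we measure the local convergence of the processes by

$$\varepsilon_n(p):=\frac1p\sup\Big\{|\Psi_n(I)-\Psi(I)|+|\tilde\Psi_n(I)-\tilde\Psi(I)|:\ I\in\mathcal C,\ I\subset U,\ \tilde\Psi(I)\le C_0p\Big\}.$$

Let $U_p$ be the set of $x$ such that every closed ball that contains $x$ and has $\tilde\Psi$-mass at most $C_0p$ lies in $U$. If $U=\mathbb R^d$, then $U_p=\mathbb R^d$. If $U$ is an interval, $U_p$ contains every point of $U$ that is separated from each finite endpoint by mass greater than $C_0p$.

The main theorem is deterministic. It holds for arbitrary $\Psi_n$, $\tilde\Psi_n$ and open $U$.

**Theorem 3.1** *Assume (2). Let $K$ have order $s$, and suppose that $K$ is narrow or $U=\mathbb R^d$. Put*

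$$y=\max\{\tilde\psi(x),\,p^{\gamma/(\gamma+d)}\},\qquad h=(p/y)^{1/d},\qquad \lambda=h\,y^{-1/\gamma}\le1.$$

*There are $c,C>0$, depending only on $d,\beta,\gamma,L,s$ and $K$, such that $\varepsilon_n(p)\le c$ implies*

$$|\psi_{n,p}(x)-\psi(x)|\le C\{y\,\varepsilon_n(p)+h^\beta+y\lambda^s\}\qquad\text{for all }x\in U_p,\tag{3}$$

*where $y\lambda^d$ is added inside the braces if $K$ is not narrow. If $s\ge\gamma$, then in either case*

$$\sup_{x\in U_p}|\psi_{n,p}(x)-\psi(x)|\le C\{\varepsilon_n(p)+p^{\gamma/(\gamma+d)}\}.\tag{4}$$

**Corollary 3.2** *Consider scenario (I) or (II), with (2) and with $K$ as in Theorem 3.1. For large $n$, with probability at least $1-n^{-2}$, the conclusions of Theorem 3.1 hold with $\sqrt{\log n/(np)}$ in place of $\varepsilon_n(p)$, simultaneously for all $p\in[C\log n/n,1]$. The constants may now also depend on $b_1$ and $\Pr(X>\tau_1)$.*

These bounds thus hold almost surely for large $n$, even if $p$ is chosen from the data. The next theorem shows that the uniform rate cannot be improved.

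**Theorem 3.3** *Let $K$ be narrow.*

*(a) For every $\gamma>0$ there are a compactly supported density $f$, satisfying (2) with $\psi=\tilde\psi=f$ and $\beta=\gamma$, and a constant $c>0$ such that almost surely, for large $n$ and all $1\le k\le n$,*

$$\|f_{n,k}-f\|_\infty\ge c\Big\{\min\Big(1,\sqrt{\tfrac{\log n}{k}}\Big)+\Big(\frac kn\Big)^{\gamma/(\gamma+d)}\Big\}.\tag{5}$$

*(b) If $K$ has order two, there is a compactly supported $C^\infty$ density for which (5) holds with $\gamma=2$.*

*In both cases, if $K$ has order $s\ge\gamma$, then $\min_{1\le k\le n}\|f_{n,k}-f\|_\infty$ is almost surely of the exact order $(\log n/n)^{\gamma/(3\gamma+d)}$.*

When quadratic zeros dominate the error, the constant can be identified. For measures $\mu,\nu$, let $\mathcal T[\mu,\nu]$ denote (1) with $\Psi_n=\mu$, $\tilde\Psi_n=\nu$ and $p=1$. We identify a nonnegative function with the measure that has it as density.

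**Theorem 3.4** *Let $\psi,\tilde\psi\in C^2$ satisfy (2) with $\beta=\gamma=2$, and let $K$ be narrow of order two. Let $E$ be compact, with $E\subset U_p$ for small $p$. Suppose that $\tilde\psi$ has zeros in $E$, all interior to $E$ and with positive definite Hessian. Let $Q_z,\tilde Q_z$ be the quadratic Taylor forms of $\psi,\tilde\psi$ at such a zero $z$. If $p_n\to0$ and $\varepsilon_n(p_n)=o(p_n^{2/(2+d)})$, then*

$$p_n^{-2/(2+d)}\sup_E|\psi_{n,p_n}-\psi|\longrightarrow\max_z\big\|\mathcal T[Q_z,\tilde Q_z]-Q_z\big\|_\infty<\infty .$$

*For $d=1$ the limit equals $c_K\max_z\psi''(z)/\tilde\psi''(z)^{2/3}$, where $c_K$ depends only on $K$ and is strictly positive.*

The proofs compare the bandwidth $h$ with the distance $y^{1/\gamma}$ over which $\tilde\psi$ can change by its own size. Where their ratio $\lambda$ is small, the random bandwidth is close to a polynomial and the moments of $K$ cancel the bias. Elsewhere a covering argument shows that the estimator itself is small. At a quadratic zero the rescaled problem has a nonlinear limit, and the moment conditions no longer help. The details are in the Appendix.

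**Remark 1.** Under the hypotheses of Weißbach's theorem, let $U$ be the interior of his interval and continue $\psi,\tilde\psi$ by constants. Then (2) holds with $\beta=\gamma=1$. His local convergence assumption gives $\varepsilon_n(p_n)=O(\sqrt{\log n/(np_n)})$ by subdivision of intervals, and (3) returns his rate.

His explicit constants grow like $\tilde m^{-3}$ and $\tilde m^{-5}$ as the lower bound $\tilde m$ of $\tilde\psi$ decreases. For nearest neighbor bandwidths, Corollary 3.2 gives

$$C\big\{\tilde\psi(x)\sqrt{\log n/(np)}+p/\tilde\psi(x)\big\}$$

at points of $U_p$ where $\tilde\psi(x)\ge\sqrt p$, with $C$ free of $\tilde m$.

**Remark 2.** The loss can be avoided within the model. For $\tilde\Psi_n=F_n+\mathrm{Leb}$ in scenario (I) we have $y\ge1$. With a narrow kernel of order $s\ge\beta$, (3) gives $\sqrt{\log n/(np)}+p^{\beta/d}$ on all of $\mathbb R^d$. The best $p$ then yields the usual minimax rate $(\log n/n)^{\beta/(2\beta+d)}$. The pure nearest neighbor estimator attains the same rate on each set $\{f\ge m\}$ with $m>0$.

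**Remark 3.** Consider the Weibull hazard rate $\psi(t)=2\max(t,0)$ in scenario (II), with $U=(-\infty,\tau_1)$, a narrow kernel and the nearest neighbor bandwidth. For $0<b<\tau_1$ and $C\log n\le k\le cn$, the error is almost surely, for large $n$, at most

$$C\big\{y\sqrt{\log n/k}+k/(ny)\big\},\qquad y\asymp\max\big(x,\sqrt{k/n}\big),$$

at all $x\le b$. This includes the origin. We do not prove lower bounds like (5) for censored data, or for kernels that are not narrow.

## A Appendix

The constants $c,C$ may change from line to line. Let $r_0$ be the radius of the ball of volume one, and put $R_\nu(t)=\inf\{r>0:\nu(B(t,r))\ge1\}$. For any $x$ and $h>0$, the rescaled measures

$$\mu(I)=\Psi_n(x+hI)/p,\qquad \nu(I)=\tilde\Psi_n(x+hI)/p\tag{6}$$

satisfy $\psi_{n,p}(x+h\xi)=ph^{-d}\,\mathcal T[\mu,\nu](\xi)$. The class $\mathcal C$ is invariant under this rescaling.

### A.1 Geometry of the stochastic bandwidth

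Write $R=R_\nu$. By inclusion of balls, $R$ is either identically infinite or 1-Lipschitz. The open ball $B^\circ(t,R(t))$ has $\nu$-mass at most one. For $\alpha\ge1$ define the window

$$W_\alpha(x)=\{t:\ 0<R(t)<\infty,\ |x-t|\le\alpha R(t)\}.$$

**Lemma A.1**

*(i) If $R<\rho$ on the sphere of radius $\rho$ about $x$, then $W_1(x)\subset B(x,\rho)$.*

*(ii) On $W_\alpha(x)$ we have $R\ge R(x)/(2\alpha)$.*

*(iii) If $\mu(B^\circ(t,R(t)))\le m$ for all $t\in W_\alpha(x)$, then for every $\rho>0$*

$$\int_{W_\alpha(x)\cap\{R\ge\rho\}}R^{-d}\,d\mu\le Cm\,\alpha^d\rho^{-d}.$$

*Proof.* If $t\in W_1(x)$ and $t'$ lies on the segment from $x$ to $t$, then $R(t')\ge R(t)-|t-t'|\ge|x-t'|$. This gives (i). Part (ii) follows from $R(x)\le R(t)+|x-t|$.

For (iii), the part of $W_\alpha(x)$ where $\rho'\le R<2\rho'$ lies in $B(x,2\alpha\rho')$. A maximal $\rho'$-separated subset of it has at most $C\alpha^d$ points. The open balls of radius $\rho'$ about these points cover it, and each has $\mu$-mass at most $m$. Now sum over $\rho'=2^j\rho$, $j\ge0$. ∎

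For narrow $K$, parts (ii) and (iii) give

$$|f_{n,k}(x)|\le Cp\,R_{n,p}(x)^{-d},\qquad p=k/n.\tag{7}$$

### A.2 Local expansion

The change of variables at the end of the next proof is standard for smooth deterministic bandwidths; see McKay (1993).

**Lemma A.2** *Let $P,\tilde P$ be polynomials of degree at most $\ell$, with coefficients bounded by $M$ and $\tilde P(0)=1$, and let $0<\lambda\le c$. There is a polynomial $\Phi$ of degree less than $s$, with $\Phi(0)=P(0)$ and coefficients bounded by $C$, that has the following property.*

*Let $\alpha\ge1$ and $e+\alpha\lambda\le c$. Suppose that*

$$\Big|\mu(I)-\int_IP(\lambda t)\,dt\Big|+\Big|\nu(I)-\int_I\tilde P(\lambda t)\,dt\Big|\le e\tag{8}$$

*for all $I\subset B(0,4\alpha r_0)$ defined by at most three polynomial inequalities of degree at most $2s$. Then $R=R_\nu<2r_0$ on $B_1:=B(0,2\alpha r_0)$, and every ball $D\subset B(0,\alpha)$ satisfies*

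$$\Big|\int_{B_1}R(t)^{-d}\,1_D\big(-t/R(t)\big)\,d\mu(t)-\int_D\Phi(\lambda u)\,du\Big|\le C\alpha^d\{e+(\alpha\lambda)^s\}.$$

*The constants depend only on $d,\ell,s$ and $M$.*

*Proof.* Consider the polynomial equation

$$q^d\int_{B(0,1)}\tilde P(z+\lambda qu)\,du=1 .$$

It holds at $(z,\lambda,q)=(0,0,r_0)$, where the $q$-derivative of the left side is $d/r_0$. Its coefficients are bounded. The implicit function theorem therefore gives a solution $q(z,\lambda)=r_0+O(|z|+\lambda)$ for $|z|,\lambda\le c$, whose derivatives up to order $s$ are bounded by $C$. Let $\bar q$ be the Taylor polynomial of degree $s-1$ of $q(\cdot,\lambda)$ at zero. Put $r(t)=\bar q(\lambda t)$ and $\eta=e+(\alpha\lambda)^s$.

For $t\in B_1$, the ball $B(t,q(\lambda t,\lambda))$ has mass one under the density $\tilde P(\lambda\,\cdot)$. This mass grows with the radius at a rate bounded below, for radii in $[r_0/2,2r_0]$. Hence (8) gives $|R(t)-q(\lambda t,\lambda)|\le Ce$. Consequently $R<2r_0$ and $|R-r|\le C\eta$ on $B_1$.

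Let $D^\pm$ be the closed balls concentric with $D$ whose radii differ from that of $D$ by $\pm C\alpha\eta$. A negative radius gives the empty set. On $B_1$,

$$(1-C\eta)\,r^{-d}1_{D^-}(-t/r)\le R^{-d}1_D(-t/R)\le(1+C\eta)\,r^{-d}1_{D^+}(-t/r).\tag{9}$$

The outer functions are bounded. Their level sets have the form

$$\{t\in B_1:\ |t+a\,r(t)|^2\le\rho^2r(t)^2,\ r(t)<b\},$$

to which (8) applies. In their integrals we may therefore replace $d\mu$ by $P(\lambda t)\,dt$, at a cost of $Ce$.

The map $t\mapsto u=-t/r(t)$ has derivative $-\mathrm{Id}/r_0+O(\alpha\lambda)$ on $B_1$. It is thus a diffeomorphism onto a set containing $B(0,3\alpha/2)\supset D^+$. Let $\zeta$ be the inverse of $z\mapsto-z/\bar q(z)$ near zero. Then $t=\zeta(\lambda u)/\lambda$, and

$$\int_{B_1}r^{-d}1_{D^\pm}(-t/r)P(\lambda t)\,dt=\int_{D^\pm}\Phi^*(\lambda u)\,du,\qquad \Phi^*=\frac{P\circ\zeta}{(\bar q\circ\zeta)^d}\,|\det\zeta'| .$$

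On a fixed neighborhood of zero, the derivatives of $\Phi^*$ up to order $s$ are bounded by $C$. Since $\zeta'(0)=-\bar q(0)\,\mathrm{Id}$, we have $\Phi^*(0)=P(0)$.

Let $\Phi$ be the Taylor polynomial of $\Phi^*$ of degree $s-1$. It depends only on $P,\tilde P$ and $\lambda$. Replacing $\Phi^*$ by $\Phi$, replacing $D^\pm$ by $D$, and dropping the factors $1\pm C\eta$ in (9) each cost at most $C\alpha^d\eta$. ∎

### A.3 Proof of Theorem 3.1

Fix $x\in U_p$, write $\varepsilon=\varepsilon_n(p)\le1/4$, and rescale as in (6). Then $\psi_{n,p}(x)=y\int \mathcal T_D\,\kappa(dD)$, where $\mathcal T_D$ is $\mathcal T[\mu,\nu](0)$ computed with $1_D$ in place of $K$. We write $\alpha=\alpha(D)$, which equals one for narrow kernels.

*Taylor polynomials.* Let $P,\tilde P$ be the Taylor polynomials of degree $\ell$, at $z=0$, of $\psi(x+y^{1/\gamma}z)/y$ and $\tilde\psi(x+y^{1/\gamma}z)/y$. Their coefficients of order less than $\gamma$ are bounded by (2). The others are bounded because $y\le\max(L,1)$. For all $t$,

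$$\Big|\frac{\psi(x+ht)}y-P(\lambda t)\Big|+\Big|\frac{\tilde\psi(x+ht)}y-\tilde P(\lambda t)\Big|\le C|t|^\beta\frac{h^\beta}y\le C|\lambda t|^\beta.\tag{10}$$

*A crude bound.* By (10), $\tilde\psi\le Cy$ on $B(x,h)$. For small $c$ the ball $B(x,ch)$ has $\tilde\Psi$-mass at most $p/2$. It therefore lies in $U$ and has $\tilde\Psi_n$-mass less than $p$. Hence $R_\nu(0)\ge c$.

Next let $B=B(t,R_{n,p}(t))$, where $t$ lies in the window of $x$. We claim that $\tilde\Psi(B)\le2p$. Otherwise, shrink $B$ by a homothety until its $\tilde\Psi$-mass is $2p$. For narrow $K$ we have $x\in B$ and use $x$ as center; for other $K$ we use $t$. In both cases the smaller ball lies in $U$. Its interior has $\tilde\Psi_n$-mass at least $(2-\varepsilon)p>p$, which is impossible for a subset of $B^\circ$.

It follows that $B\subset U$ and $\Psi_n(B)\le(2L+1)p$. Thus Lemma A.1(iii) applies to $\mu,\nu$ with $m=2L+1$. Together with part (ii) it gives

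$$0\le\mathcal T_D\le C\alpha^{2d}.\tag{11}$$

In particular $|\psi_{n,p}(x)-\psi(x)|\le Cy$. This proves (3) when $\lambda$ exceeds any fixed $\lambda_0>0$.

*Small $\lambda$.* Let $\lambda\le\lambda_0$, with $\lambda_0<1$ small. Then $y=\tilde\psi(x)$ and $\tilde P(0)=1$. Take $\Phi$ from Lemma A.2. Put $e_0=\varepsilon+h^\beta/y$ and $\eta_0=e_0+\lambda^s$, and add $\lambda^d$ to $\eta_0$ if $K$ is not narrow. We show that

$$\Big|\mathcal T_D-\int_D\Phi(\lambda u)\,du\Big|\le C\alpha^{3d+\beta+2s}\,\eta_0.\tag{12}$$

Let $c'$ be a small constant. If $\alpha^{d+\beta}e_0+\alpha\lambda>c'$, then $1\le C\alpha^{d+\beta+s}\eta_0$. By (11) the left side of (12) is at most $C\alpha^{2d+s}$, so (12) holds.

Now suppose that $\alpha^{d+\beta}e_0+\alpha\lambda\le c'$. By (10) there is $c_1>0$ such that

$$0.9\le\tilde\psi(x+ht)/y\le1.1\qquad\text{for }|t|\le c_1/\lambda .\tag{13}$$

For small $c'$ this range contains $B(0,4\alpha r_0)$.

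If $K$ is narrow, the ball $B(x,4r_0h)$ has $\tilde\Psi$-mass at most $C_0p$ and so lies in $U$. Otherwise $U=\mathbb R^d$, and a grid of unit cubes cuts each set in (8) into at most $C\alpha^d$ members of $\mathcal C$, each of rescaled $\tilde\Psi$-mass at most $1.1$. In both cases (10) yields (8) with $e=C\alpha^{d+\beta}e_0$. Lemma A.2 now handles the part of $\mathcal T_D$ that comes from $B_1$.

For narrow $K$ there is no other part, by Lemma A.1(i). For other $K$, (13) shows that $\nu(B(t,3r_0/2))\ge1$, and hence $R_\nu(t)<2r_0$, whenever $|t|\le c_1/(2\lambda)$. A point of $W_\alpha(0)\setminus B_1$ has $R_\nu(t)\ge|t|/\alpha>2r_0$. It therefore satisfies $|t|>c_1/(2\lambda)$ and $R_\nu(t)\ge c_1/(2\alpha\lambda)$. By Lemma A.1(iii) such points contribute at most $C\alpha^{2d}\lambda^d$. This proves (12).

Since $K$ has order $s$, we have $\int K(u)\Phi(\lambda u)\,du=\Phi(0)=\psi(x)/y$. Integrating (12) against $|\kappa|$ gives (3).

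Finally put $y_0=p^{\gamma/(\gamma+d)}$. Then $h^\beta\le h^\gamma\le y_0$ and $y\lambda^d=py^{-d/\gamma}\le y_0$. For $s\ge\gamma$ also $y\lambda^s\le y\lambda^\gamma=h^\gamma$. This gives (4). ∎

### A.4 Proof of Corollary 3.2

Put $a=\log n/n$. Let $G_n$ be the empirical measure of an i.i.d. sample from $G$. For a Vapnik-Chervonenkis (VC) class and $n\ge2$, with probability at least $1-n^{-2}$,

$$|G_n(I)-G(I)|\le C\big(\sqrt{G(I)\,a}+a\big)\quad\text{for all $I$ in the class},\tag{14}$$

where $C$ depends only on the VC dimension (Boucheron et al. (2005), Theorem 5.1). The class $\mathcal C$ is VC (van der Vaart and Wellner (1996), Section 2.6).

Let $F$ be the law with density $f$. In both scenarios $F\le\Psi\le L\tilde\Psi$ on $U$. In scenario (I), (14) gives at once

$$\varepsilon_n(p)\le C\sqrt{a/p}\qquad(a\le p\le1).\tag{15}$$

In scenario (II), let $N_n$ be the empirical subdistribution of the uncensored observations and let $Y_n(t)=n^{-1}\#\{i:X_i\ge t\}$. Denote their expectations by $N\le F$ and $Y$. Apply (14) to the events $\{X\in I\}$ and $\{X\in I,\,T\le V\}$ with $I$ an interval. For large $n$, the function $1/Y_n$ is then monotone, bounded, and within $C\sqrt a$ of $1/Y$ on $(-\infty,\tau_1)$.

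For an interval $I$ and a finite signed measure $\Delta$, integration by parts gives

$$\Big|\int_Ig\,d\Delta\Big|\le C\big(\sup|g|+\mathrm{Var}(g)\big)\sup_{I'\subset I}|\Delta(I')| ,$$

where $\mathrm{Var}$ is total variation and $I'$ runs over subintervals. Hence, for intervals $I\subset(-\infty,\tau_1)$,

$$H_n(I)-H(I)=\int_I\frac{d(N_n-N)}{Y_n}+\int_I\Big(\frac1{Y_n}-\frac1Y\Big)dN=O\big(\sqrt{F(I)a}+a\big),$$

where $dH=dN/Y$. For the Kaplan-Meier survival function $S_n$, Duhamel's equation

$$\frac{S_n(t)}{S(t)}=1-\int_{(-\infty,t]}\frac{S_n(u-)}{S(u)}\,d(H_n-H)(u)$$

now gives $|S_n-S|\le C\sqrt a$ on $(-\infty,\tau_1)$. Therefore

$$F_n(I)-F(I)=\int_IS_n(u-)\,d(H_n-H)+\int_I\big(S_n(u-)-S(u)\big)\,dH$$

is also $O(\sqrt{F(I)a}+a)$. Members of $\mathcal C$ are unions of boundedly many intervals, so (15) holds again. Theorem 3.1 completes the proof. ∎

### A.5 The limit at a quadratic zero

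In this subsection $K$ is narrow.

**Lemma A.3** *Let $p_n\to0$, $\varepsilon_n(p_n)\to0$, $\rho_n=p_n^{1/(2+d)}$ and $z_n\to z\in U$. Suppose that $\rho_n^{-2}\psi(z_n+\rho_n\,\cdot)\to Q$ and $\rho_n^{-2}\tilde\psi(z_n+\rho_n\,\cdot)\to\tilde Q$ locally uniformly, where $Q,\tilde Q$ are polynomials of degree at most two and $\tilde Q$ is not constant. Then, locally uniformly,*

$$\rho_n^{-2}(\psi_{n,p_n}-\psi)(z_n+\rho_n\,\cdot)\to\mathcal T[Q,\tilde Q]-Q .$$

*Proof.* Rescale as in (6) with $x=z_n$ and $h=\rho_n$. Every bounded box splits into finitely many boxes of $\tilde Q$-mass at most one. Hence the rescaled measures $\mu_n,\nu_n$ converge vaguely to $Q,\tilde Q$.

The $\tilde Q$-mass of $B(t,r)$ is $(r/r_0)^d(\tilde Q(t)+br^2)$ for some $b>0$. So $r(t):=R_{\tilde Q}(t)$ is positive, bounded and real analytic. The functions $R_{\nu_n}$ converge to $r$ pointwise. Being 1-Lipschitz, they converge locally uniformly.

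Let $\xi_n\to\xi$ and fix a ball $D\subset B(0,1)$. By Lemma A.1(i), for large $n$ the functions

$$g_n(t)=R_{\nu_n}(t)^{-d}\,1_D\big((\xi_n-t)/R_{\nu_n}(t)\big)$$

are bounded and supported in a fixed ball, uniformly in $n$ and $D$. Define $g$ in the same way from $r$ and $\xi$. Then $g_n(t_n)\to g(t)$ whenever $t_n\to t$ and $(\xi-t)/r(t)\notin\partial D$. The exceptional $t$ are the zeros of an analytic function that does not vanish for large $|t|$, so they form a null set.

The extended continuous mapping theorem gives $\int g_n\,d\mu_n\to\int gQ\,dt$. Dominated convergence in $D$ gives $\mathcal T[\mu_n,\nu_n](\xi_n)\to\mathcal T[Q,\tilde Q](\xi)$. As the sequence $\xi_n\to\xi$ was arbitrary, the convergence is locally uniform. ∎

**Lemma A.4** *Let $K$ have order two. Put $Q(t)=t_1^2$ if $d=1$, and $Q(t)=1+t_1^2$ if $d\ge2$. Then $\mathcal T[\sigma Q,\sigma Q]\not\equiv\sigma Q$ for some $\sigma>0$.*

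*Proof.* Write $Q(t)=g(t_1)$. Let $K_1$ be the first marginal of $K$, and let $m_j$ be its moments, so $m_0=1$ and $m_1=0$. The Fourier transform of $K_1$ is entire, nonzero, and tends to zero along the real line. Hence infinitely many $m_j$ are nonzero. Let $i$ be the least index with $i\ge2$, $i\ne d$ and $m_i\ne0$.

Take $\sigma=(r_0/h)^d$ with $h$ small. The bandwidth is $h\,q_h(t_1)$, where

$$q_h^d\Big(g+\frac{h^2q_h^2}{d+2}\Big)=1.\tag{16}$$

Fix $x$ with $x_1>0$. Near $(x_1,0)$, the function $q_h(t_1)$ is analytic in $(t_1,h)$, and $q_0=g^{-1/d}$. By Lemma A.1(i) the window lies within $O(h)$ of $x$. Integrate out $t_2,\dots,t_d$, substitute $t_1=x_1-hu\,q_h(t_1)$, and apply Lagrange's expansion. This gives

$$\sigma^{-1}\mathcal T[\sigma Q,\sigma Q](x)=\int\frac{K_1(u)\,g(t_1)}{1+hu\,q_h'(t_1)}\,du=\sum_{j\ge0}\frac{(-h)^jm_j}{j!}\,(gq_h^j)^{(j)}(x_1).$$

By Cauchy's estimates the $j$th term is bounded by $C(Ch)^j$. In the term $j=d$ we use $gq_h^d=1-h^2q_h^{d+2}/(d+2)$, which is (16). The sum minus $g(x_1)$ is then

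$$h^i\big\{A_1(g^{1-i/d})^{(i)}(x_1)+o(1)\big\}+A_2h^{d+2}\big\{(g^{-1-2/d})^{(d)}(x_1)+o(1)\big\}.$$

Here $A_1\ne0$, and $A_2$ is a multiple of $m_d$. In particular $A_2=0$ if $d=1$.

Neither power of $g$ is a polynomial on $(0,\infty)$. So if $A_2=0$ or $i\ne d+2$, the leading coefficient in $h$ is nonzero at some $x_1>0$.

In the remaining case $d\ge2$ and $i=d+2$. With $\theta=2/d$, the leading coefficient is the $d$th derivative of

$$A_1(g^{-\theta})''+A_2g^{-\theta-1}=\{A_1(4\theta^2+2\theta)+A_2\}\,g^{-\theta-1}-4A_1\theta(\theta+1)\,g^{-\theta-2}.$$

This function is nonzero and vanishes at infinity, so it is not a polynomial either. In every case a suitable $x_1$ and a small $h$ prove the claim. ∎

*Proof of Theorem 3.4.* The zero set $Z$ of $\tilde\psi$ in $E$ is finite, and $\tilde\psi\ge c\operatorname{dist}(\cdot,Z)^2$ on $E$. At each $z\in Z$ both functions vanish together with their gradients.

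Fix $M$. On the balls $B(z,M\rho_n)$, Lemma A.3 gives the limit of the rescaled error. On the rest of $E$, (3) with $s=2$ bounds the error by

$$C\big(\varepsilon_n(p_n)+h^2\big)\le o(\rho_n^2)+CM^{-4/d}\rho_n^2 .$$

Letting $n\to\infty$ and then $M\to\infty$ gives the stated limit. It is finite by (4).

For $d=1$, rescaling gives the stated formula with $c_K=2^{-1/3}\|\mathcal T[t^2,t^2]-t^2\|_\infty$. This is positive by Lemma A.4 and the same rescaling. ∎

### A.6 Proof of Theorem 3.3

*The densities.* We take $f=f_0+f_1$, where $f_0$ is supported near the origin and has mass less than one. The function $f_1$ is supported far from the origin and equals a constant $f_*>0$ on a cube. We choose it as the $\lceil\gamma\rceil$th power of a nonnegative $C_c^\infty$ function. Such powers satisfy (2).

For (a), let $\phi$ be another such power, supported in $B(0,1)$ and with $\phi(0)=1$. Put

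$$f_0(t)=\sum_{j\ge j_0}\rho_j^\gamma\,\phi\big((t-x_j)/\rho_j\big),\qquad\rho_j=4^{-j},\quad x_j=(2^{-j},0,\dots,0),$$

with $j_0$ large. The terms have disjoint supports and satisfy (2) with $\beta=\gamma$ uniformly in $j$. Hence $f$ satisfies (2).

For (b), take $\sigma$ from Lemma A.4. Let $f_0\in C_c^\infty$ be nonnegative. Near the origin let it equal $\sigma t_1^2$ if $d=1$, and $\sigma(t_1^2+t_2^4)$ if $d\ge2$.

Put $p=k/n$.

*Step 1: small $p$.* We show that there is $\delta>0$ such that

$$p\le\delta,\quad\varepsilon_n(p)\le\delta\quad\Longrightarrow\quad\|f_{n,k}-f\|_\infty\ge c\,p^{\gamma/(\gamma+d)}.\tag{17}$$

In case (a), take the first $j$ whose term has mass at most $p/2$. Then $\rho_j\asymp p^{1/(\gamma+d)}$. The ball $B(x_j,2^{-j-2})$ meets the support of no other term, so its empirical mass is less than $p$. By (7), $|f_{n,k}(x_j)|\le C\rho_j^{\gamma+d/2}$, whereas $f(x_j)=\rho_j^\gamma$. This gives (17).

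In case (b), put $\rho=p^{1/(2+d)}$. Let $z=0$ if $d=1$, and $z=(0,\sqrt\rho,0,\dots,0)$ otherwise. As $p\to0$, the function $\rho^{-2}f(z+\rho\,\cdot)$ converges locally uniformly to the polynomial $\sigma Q$ of Lemma A.4. Choose $\xi$ with $2c:=|\mathcal T[\sigma Q,\sigma Q](\xi)-\sigma Q(\xi)|>0$. If (17) failed for every $\delta$, a sequence of counterexamples would contradict the deterministic Lemma A.3.

*Step 2: $p>\delta$.* Almost surely $F_n-F\to0$ uniformly over balls. As $f$ is bounded and compactly supported, for large $n$ we have $c\le R_{n,p}(X_l)\le C$ for all $l$ and all $p\in(\delta,1]$.

Let $i\ge1$ be the least index with $m_i=\int u_1^iK(u)\,du\ne0$. It exists by the Fourier argument in Lemma A.4. Then

$$\int x_1^i\,(f_{n,k}-f)\,dx=\int x_1^i\,d(F_n-F)+m_i\int R_{n,p}^i\,dF_n .$$

The right side is bounded away from zero for large $n$, and $f_{n,k}-f$ is supported in a fixed compact set. Hence $\|f_{n,k}-f\|_\infty\ge c$.

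*Step 3: the stochastic term.* Let $k_0\le k\le n^{3/4}$, with $k_0$ large. Put

$$h=(p/f_*)^{1/d},\qquad u=2^{-d-3}\min\big(1,\sqrt{\log n/k}\big).$$

By choosing $k_0$ and $n$ large, we can make $u\sqrt k$ as large as we wish. Place at least $cn^{1/4}$ disjoint balls of radius $4r_0h$ in the cube where $f=f_*$. The expected number of observations in each is $\Lambda=4^dk$. Call a ball *good* if

- its count $J$ lies in $[(1+u)\Lambda,(1+2u)\Lambda]$, and
- the empirical distribution of its $J$ points is within $C_1k^{-1/2}$ of the uniform distribution on the ball, on all sets of $\mathcal C$.

Suppose first that the sample size is Poisson with mean $n$. Then the balls are independent. By Stirling's formula, each integer $j$ in the above range has

$$\Pr(J=j)\ge c\Lambda^{-1/2}e^{-(j-\Lambda)^2/\Lambda}\ge c\Lambda^{-1/2}n^{-1/16},$$

and the range contains at least $\sqrt\Lambda$ integers. Given $J$, the points are i.i.d. uniform. Their expected maximal deviation over a VC class is at most $CJ^{-1/2}$ (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1). So the second condition has conditional probability at least $1/2$ if $C_1$ is large.

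The probability that no ball is good is therefore at most $\exp(-cn^{3/16})$. Conditioning on sample size $n$ multiplies this bound by at most $C\sqrt n$. The result is summable over $k$ and $n$. Almost surely, for large $n$, there is thus a good ball for every such $k$.

At the center $x$ of a good ball, put $\theta=J/\Lambda$ and rescale as in (6), with $h\theta^{-1/d}$ in place of $h$. Then (8) holds with $P=\tilde P=1$, $\alpha=1$ and $e=Ck^{-1/2}$. Lemma A.2 with $\lambda\downarrow0$ and Lemma A.1(i) give

$$f_{n,k}(x)=\theta f_*\big(1+O(k^{-1/2})\big)\ge f_*(1+u/2).$$

For $k<k_0$, place of the order of $n$ disjoint balls of radius $(M/n)^{1/d}$ in the cube, with $M$ fixed. The same Poisson argument shows that almost surely, for large $n$, one of them is empty. At its center (7) gives $|f_{n,k}|\le Ck_0/M\le f_*/2$ if $M$ is large. Altogether,

$$\|f_{n,k}-f\|_\infty\ge c\min\big(1,\sqrt{\log n/k}\big)\qquad(1\le k\le n^{3/4}).\tag{18}$$

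*Conclusion.* By (15), Steps 1 and 2 give the second term of (5) for all $k\ge C\log n$. For smaller $k$ that term is dominated by the bound (18). For $k>n^{3/4}$ the first term of (5) is at most $k/n$, so it is dominated by the second. This proves (5).

The right side of (5) is of smallest order at $k/n\asymp(\log n/n)^{(\gamma+d)/(3\gamma+d)}$. If $s\ge\gamma$, Corollary 3.2 gives the matching upper bound there. ∎

## References

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

Breiman, L., Meisel, W., and Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

Chen, X. R. (1983). The rate of uniform consistency of the nearest neighbor density estimator. *Journal of Mathematical Research and Exposition* **3** 61–68.

Dasgupta, S. and Kpotufe, S. (2014). Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems* **27**.

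Devroye, L. and Penrod, C. S. (1986). The strong uniform convergence of multivariate variable kernel estimates. *Canadian Journal of Statistics* **14** 211–220.

Giné, E. and Sang, H. (2010). Uniform asymptotics for kernel density estimators with variable bandwidths. *Journal of Nonparametric Statistics* **22** 773–795.

Giné, E. and Sang, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. *IMS Collections* **9** 128–149.

Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Annals of Mathematical Statistics* **36** 1049–1051.

Mack, Y. P. (1983). Rate of strong uniform convergence of k-NN density estimates. *Journal of Statistical Planning and Inference* **8** 185–192.

McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canadian Journal of Statistics* **21** 367–375.

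Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics* **33** 1065–1076.

Pflüger, R. and Gefeller, O. (2000). A bridge from the nearest neighbour to the fixed bandwidth in nonparametric functional estimation. In *Classification and Information Processing at the Turn of the Millennium.* Springer, Berlin.

Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Annali di Matematica Pura ed Applicata* **196** 2091–2103.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* **27** 832–837.

Schäfer, H. (1986). Local convergence of empirical measures in the random censorship situation with application to density and rate estimators. *Annals of Statistics* **14** 1240–1245.

Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Annals of Statistics* **20** 1236–1265.

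van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Viallon, V. (2007). Functional limit laws for the increments of the quantile process; with applications. *Electronic Journal of Statistics* **1** 496–518.

Weißbach, R. (2004). A general kernel functional estimator with generalized bandwidth – strong consistency and applications. Technical report, SFB 475, Universität Dortmund.

Wied, D. and Weißbach, R. (2012). Consistency of the kernel density estimator: a survey. *Statistical Papers* **53** 1–21.

Zhao, P. and Lai, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.
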